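# The Relay Power Auction with One Round of Bids: A Constant Gap under Independent Private Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power auction of Huang, Han, Chiang and Poor divides the power of an amplify-and-forward relay in proportion to bids, at a fixed unit price. Its analysis lets the price and the bids adjust to fixed channels. We ask what is lost if the channels fade, each user sees only its own, and there is a single round of bids at a price set in advance. For one relay and fading that is independent across users, we prove that some price has a possibly randomized Bayes–Nash equilibrium whose expected total rate is within 2.89 bit/s/Hz of the centralized optimum. This holds for any number of users and at any SNR. As the network becomes congested, the worst-case gap of the best price and equilibrium (among those with finite mean bids) converges to exactly $\frac38\log_2e\approx0.54$ bit/s/Hz. The corresponding limit for pure equilibria with fixed, known channels is larger, namely $\frac12\log_2e$.

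## I. Introduction

A relay can raise the rates of several source–destination pairs by forwarding their signals [5], but the pairs must share its power. Huang, Han, Chiang and Poor [1] proposed to allocate this power with the share auctions of [4]. Their power auction is nearly efficient at a suitable price, provided that the SNR is low and demand is continuous at a threshold price. Later work treats multiple relays and asynchronous updates [2], [3], and users that relay for each other [6].

These schemes find the allocation for a given channel state by iteration. When the channels change from frame to frame, there may be no time for this. The relay must then fix its price from the fading statistics, and each user must bid without knowing the other bids. This raises two questions: 1) "Is there an equilibrium?" Bids are unbounded and are not paid, so users may inflate them without limit. 2) "How much rate is lost?" A user must pay for a random share, and it gains nothing if that share is below its break-even point.

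The closest model we know is the capacity allocation game of Cachon and Lariviere [8]. There, privately informed retailers are rationed proportionally at a fixed price, and an equilibrium may fail to exist. Private information has also been studied in auctions for partner selection [7]. When users pay their bids and have concave valuations, proportional allocation attains $3/4$ of the optimum under complete information [9], and other uniform-price rules approach the optimum [10]. Bayes–Nash equilibria of the pay-your-bid rule attain half of the optimum for concave or subadditive valuations [11], [12], and several other auctions become efficient in large markets [13]. These results do not cover our setting. The price here does not respond to the bids, and the rate increase is neither concave nor subadditive.

We answer both questions for independent fading, without changing the allocation or payment rule of [1]. For a suitable price and equilibrium, the loss *summed over all users* is bounded by an absolute constant. No low-SNR or continuity assumption is needed. We then find the best possible constant for congested networks. It is set by a selection effect: users with erratic bids make all shares uncertain, which drives out the users most sensitive to uncertainty and leaves room for more erratic bids. The equilibria come from a fixed-point theorem, and we do not give an algorithm for finding them.

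Section II gives the model and the objective. Section III defines the auction and states the results. Section IV describes the worst-case networks, and Section V concludes. The longer proofs are in the appendices.

## II. System Model and Network Objective

### A. System Model

There are $I$ users and one relay with total power $P$. For a given user, let $\Gamma_{sd}$ and $\Gamma_{sr}$ be the SNRs from its source to its destination and to the relay. Let $\Gamma_{rd}$ be the SNR from the relay to the destination at full power. As in [1], relay power $xP$ gives the user the rate increase

$$
\max\Big\{\tfrac W2\log_2\Big(1+\Gamma_{sd}+\frac{\Gamma_{sr}\Gamma_{rd}\,x}{\Gamma_{sr}+\Gamma_{rd}\,x+1}\Big)-W\log_2(1+\Gamma_{sd}),\ 0\Big\},\tag{1}
$$

where $W$ is the bandwidth. We measure rates and payments in units of $W/(2\ln2)$, so **one unit is $\frac12\log_2e\approx0.72$ bit/s/Hz**. Then (1) becomes

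$$
u(x)=\max\{v(x),0\},\qquad v(x)=\ln\frac{1+\alpha x}{1+\gamma x}-c,\tag{2}
$$

with

$$
\gamma=\frac{\Gamma_{rd}}{1+\Gamma_{sr}},\qquad \alpha=\gamma\Big(1+\frac{\Gamma_{sr}}{1+\Gamma_{sd}}\Big),\qquad c=\ln(1+\Gamma_{sd}).\tag{3}
$$

We call $(\alpha,\gamma,c)$ the user's *type*. Equation (3) is a diffeomorphism from the positive SNR triples onto $\{\alpha>\gamma>0,\ c>0\}$. Zero SNRs are also allowed.

A *network* specifies a type distribution for each user. Throughout, types are independent across users and $\mathbb E\,u_i(1)<\infty$. The distributions may differ between users, and the three links of one user may be correlated.

Put $a(x)=\alpha x/(1+\alpha x)$ and $g(x)=\gamma x/(1+\gamma x)$, so that $0\le g\le a<1$. Define

$$
w(x)=xv'(x)=a-g,\qquad \kappa(x)=\frac{a+g}2,\qquad H(x)=w(1-\kappa).\tag{4}
$$

Then $xv''=-2\kappa v'$, so $v$ is concave. Also $\kappa\le1-w/2$, so $w^2/2\le H\le w$.

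**Lemma 1.** *Fix a type and $x>0$, and let $\varphi(T)=v(x/T)$ for $T>0$.*

1. *If $y>x$, then $u(y)-u(x)<\ln(y/x)$.*
2. *Both $\varphi(T)$ and $u(x/T)$ are convex in $T$. Moreover $\varphi'(1)=-w(x)$ and $\varphi''(1)=2H(x)$.*
3. *We have $|\varphi'(T)|\le w(x)\max\{1,T^{-2}\}$ and $|\varphi'''(T)|\le6w(x)\max\{1,T^{-4}\}$. The value $w(x/T)$ lies between $Tw(x)$ and $w(x)/T$.*

*Proof.* Part 1 follows from $0\le w<1$. Let $p_1=1/(T+\gamma x)$ and $p_2=1/(T+\alpha x)$, so that $p_2\le p_1\le1/T$. Then
$$\varphi'=-(p_1-p_2),\qquad \varphi''=p_1^2-p_2^2,\qquad \varphi'''=-2(p_1^3-p_2^3).$$
The difference $p_1-p_2=(\alpha-\gamma)xp_1p_2$ lies between $w(x)$ and $w(x)/T^2$, and $w(x/T)=T(p_1-p_2)$. Parts 2 and 3 follow. ∎

Thus the rate increase, although not concave in the power, is convex in the reciprocal of the power.

### B. Network Objective: Efficiency

The benchmark is a scheduler that sees all channels in every frame:
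$$R^{\rm eff}=\mathbb E\max\Big\{\sum_iu_i(x_i):\ x_i\ge0,\ \sum_ix_i\le1\Big\}.$$
For $\lambda\ge0$ let

$$
\psi_i(\lambda)=\max_{0\le x\le1}\big(u_i(x)-\lambda x\big),\qquad D(\lambda)=\lambda+\sum_i\mathbb E\,\psi_i(\lambda).\tag{5}
$$

We call a maximizer in (5) a *demand* at price $\lambda$. Weak duality gives

$$
R^{\rm eff}\le D(\lambda)\quad\text{for all }\lambda\ge0.\tag{6}
$$

The *congestion price* $\lambda^*$ is the largest minimizer of the convex function $D$. Expected total demand is at least one below $\lambda^*$ and less than one above it, so $\lambda^*$ plays the role of the threshold price in [1]. For example, with identically distributed users and independent Rayleigh links, each user has positive expected demand at every price. Hence $\lambda^*\to\infty$ as $I\to\infty$.

## III. One-Shot Power Auction

The rules are those of [1], except for the information available.

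- *Information:* The type distributions are public. Before the types are drawn, the relay announces a reserve bid $\beta>0$ and a price $\pi>0$ per unit share. Each user then learns its own type only.
- *Bids:* Each user submits one bid $b_i\ge0$. It may randomize, independently of the others.
- *Allocation:* User $i$ receives the share $X_i=b_i/S$, where $S=\beta+\sum_jb_j$.
- *Payments:* User $i$ pays $\pi X_i$.

The total $Y_i=S-b_i$ is independent of user $i$'s type and bid. Given its type, user $i$'s payoff from bid $b$ is

$$
U_i(b)=\mathbb E\big[u_i(X)-\pi X\big],\qquad X=\frac b{b+Y_i}.\tag{7}
$$

An *equilibrium* is a Bayes–Nash equilibrium with finite mean bids. That is, $\mathbb E S<\infty$, and almost surely each $b_i$ maximizes (7) over $[0,\infty)$. Its expected total rate increase is

$$
R=\sum_i\mathbb E\,u_i(X_i)=\sum_i\mathbb E\,U_i(b_i)+\pi-\pi\,\mathbb E[\beta/S].\tag{8}
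$$

It is convenient to describe a bid by its *nominal share* $x=b/(b+\bar Y_i)$, where $\bar Y_i=\mathbb EY_i$. Every $x\in[0,1)$ is available. With $Z_i=Y_i/\bar Y_i$, the realized share is

$$
X=x/T_x,\qquad T_x=x+(1-x)Z_i,\qquad \mathbb E\,T_x=1.\tag{9}
$$

### A. Existence of Equilibria

We first show that, at prices above two units, no user inflates its bid beyond a fixed multiple of the mean total.

**Theorem 1.** *In every equilibrium with $\pi>2$, each bid is almost surely at most $\mathbb ES/(\pi-2)$.*

Multiplying $\beta$ and all bids by a common factor changes neither shares nor payments. By Theorem 1, every equilibrium with $\pi>2$ can therefore be rescaled to the following form.

**Definition 1.** A strategy profile, together with its price and reserve bid, is *normalized* if all bids lie in $[0,1]$ and $\pi=m+2$, where $m=\mathbb ES$. Its *dispersion* is $Q=\operatorname{Var}(S)/m\in[0,1]$.

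**Theorem 2.** *For every network and every $\beta>0$, there is a price at which a normalized equilibrium with reserve bid $\beta$ exists.*

If each user's SNR triple has a density, then every equilibrium is pure. Indeed, for fixed $(\gamma,c)$, the derivative $\partial u/\partial\alpha=\frac{x}{1+\alpha x}\mathbf 1_{\{v(x)>0\}}$ is nondecreasing in $x$, and strictly increasing where it is positive. A positive best response has $\Pr(v(X)>0)>0$. So every best response at $\alpha$ is at most every best response at any larger $\alpha$, and only countably many values of $\alpha$ have more than one.

### B. A Constant Gap

By (9), the reciprocal of a user's share is affine in the other bids. This fits the convexity in Lemma 1. The idea of bidding against the mean of the other bids and applying Jensen's inequality is taken from [11].

**Lemma 2.** *Let $Y_i\ge\beta$ have any law with finite mean, and let $K\ge\mathbb E[1/Z_i]$. Then, for every type,*

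$$
\sup_bU_i(b)\ge\psi_i(\pi K).\tag{10}
$$

*Proof.* Choose nominal share $x$. Lemma 1 and (9) give $\mathbb E\,u_i(X)\ge u_i(x)$. By convexity, $\mathbb E[1/T_x]\le x+(1-x)K\le K$, so $\mathbb EX\le Kx$. Take the supremum over $x<1$. ∎

Let $K=\max_i\mathbb E[1/Z_i]$. Combining (6), (8) and (10), every equilibrium satisfies

$$
R^{\rm eff}-R\ \le\ D(\lambda^*)-R\ \le\ \pi(K-1)+\pi\,\mathbb E[\beta/S].\tag{11}
$$

The first term on the right is the cost of uncertain shares, and the second is the value of unsold power.

**Theorem 3.** *In every network, every normalized equilibrium with $\beta=1$ satisfies*
$$R\ge D(\lambda^*)-4\ge R^{\rm eff}-4 .$$

Such an equilibrium exists by Theorem 2. Four units equal $2\log_2e<2.89$ bit/s/Hz. Since $D(\lambda^*)\ge\lambda^*$, the equilibrium attains at least the fraction $1-4/\lambda^*$ of the optimum. The same price may have other equilibria, and for those we claim only (11).

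### C. Congested Networks

**Definition 2.** The *gap* $\mathcal L$ of a network is the infimum of $R^{\rm eff}-R$ over all prices and all equilibria.

**Theorem 4.** *With the supremum taken over all networks with independent types,*
$$\lim_{\Lambda\to\infty}\ \sup_{\lambda^*\ge\Lambda}\ \mathcal L=\frac34 .$$

The constant is additive, and is unrelated to the ratio $3/4$ in [9]. We explain its origin informally. Appendix C shows that in a normalized equilibrium with a large price, a user with nominal share $x$ bids about $w(x)$ and earns about

$$
u(x)-\big(\pi+\kappa(x)Q\big)x .\tag{12}
$$

So dispersion acts as a surcharge, to which the user has sensitivity $\kappa\le1-w/2$. A population can generate dispersion $q$ only if its share-weighted average bid is at least $q$. Its average sensitivity is then at most $1-q/2$. Now raise the anticipated dispersion $q$ from zero until it matches the dispersion that the users generate. The accumulated loss is at most
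$$\int_0^1\Big(1-\frac q2\Big)dq=\frac34 .$$
Appendix D turns this argument into a proof.

For comparison, consider the setting of [1], with deterministic types and pure bids. Let $\mathcal L_{\rm pure}$ be the infimum of $R^{\rm eff}-R$ over all prices and pure equilibria, where indifferent users may break ties either way.

**Theorem 5.** *With the supremum taken over networks with deterministic types,*
$$\lim_{\Lambda\to\infty}\ \sup_{\lambda^*\ge\Lambda}\ \mathcal L_{\rm pure}=1 .$$

Theorem 4 includes deterministic types. Randomized bids therefore strictly improve the worst case even when all channels are known.

## IV. Worst-Case Networks

We specify a type by its tangent from the origin. Given $0<g_0<a_0<1$ and $\ell>0$, set
$$
\tau=\frac{a_0-g_0}{\ell},\quad \alpha=\frac{a_0}{(1-a_0)\tau},\quad \gamma=\frac{g_0}{(1-g_0)\tau},\quad c=\ln\frac{1-g_0}{1-a_0}-(a_0-g_0)>0 .
$$
This type is realized by positive SNRs. It has $v(\tau)=w(\tau)=\ell\tau$ and $v'(\tau)=\ell$. By strict concavity, $u(x)\le\ell x$, with equality only at $0$ and $\tau$. In both examples below, $k$ is a large integer and $a_0=1-1/k$.

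*The fixed network* has $k$ identical users with $g_0=1/k$ and $\ell=k-2$, so $\tau=1/k$. The relay has exactly enough power for all of them. Because the reserve bid withholds some power, a pure equilibrium must leave one user out. This attains the limit in Theorem 5.

*The fading network* has a parameter $\varepsilon\in(0,1/4)$ and two groups of users.

- There are $k^2$ *steady* users with deterministic types. Steady user $j$ has $\ell_j=k+\frac{j}{2k^2}-\varepsilon$ and $g_0=a_0-\ell_j/k^2$, so $\tau=k^{-2}$.
- There are $k^4$ *bursty* users. Each is active with probability $1/k$, and then has $g_0=1/k$ and $\ell=k$, so $\tau=(1-2/k)/k$. Otherwise its relay–destination link is blocked and $u\equiv0$.

Giving each steady user the share $k^{-2}$ shows that $R^{\rm eff}\ge k+\frac14-\varepsilon$. The bursty users alone have expected demand above one at any price below $k$, so $\lambda^*\ge k$.

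Steady users have $\kappa\approx1$, while bursty users have $\kappa\approx\frac12$. Suppose that bursty users hold a fraction $Q$ of the power. They then create dispersion about $Q$, and by (12) this deters a fraction about $Q+2\varepsilon$ of the steady users. The displacement stops only at $Q\approx1$, where the total rate increase is about $k-\frac12$. So one quarter of a unit is lost by serving the wrong users, and one half by giving them uncertain shares. The effect resembles the way noise traders deter risk-averse investors in [14]. Appendix E proves that no price or equilibrium avoids it.

## V. Conclusions

Under independent private fading, the power auction with one price and one round of bids has an equilibrium within 2.89 bit/s/Hz of the centralized optimum. In congested networks, the worst-case gap of the best equilibrium tends to $\frac38\log_2e$ bit/s/Hz. We do not claim that 2.89 is the best constant for uncongested networks. Learning these equilibria, and handling fading that is correlated across users, remain open.

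## Appendix A: Proofs of Theorems 1 and 2

Let $\pi>1$, let $Y\ge\beta$ have finite mean $\bar Y$, and put $X=b/(b+Y)$. Define $\Phi(b)=\mathbb E[\ln X-\pi X]$. By Lemma 1, every type satisfies
$$U(b')-U(b)<\Phi(b')-\Phi(b)\qquad(0<b<b').$$
Write $\mathbb E^*[\,\cdot\,]=\mathbb E[Y\,\cdot\,]/\bar Y$ for the size-biased expectation. Differentiation and Jensen's inequality give

$$
b^2\Phi'(b)=\bar Y\,\mathbb E^*[X-\pi X^2]\le\bar Y\,\mathbb E^*[X]\,\big(1-\pi\,\mathbb E^*[X]\big).\tag{13}
$$

As $b$ grows, $\mathbb E^*[X]$ increases to $1$. So $U$ is strictly decreasing beyond a point that does not depend on the type. If $\mathbb EY^2<\infty$, then $\mathbb E^*[X]\ge b/(b+\mathbb E^*Y)$, and hence

$$
U\text{ is strictly decreasing for }\ b\ge\frac{\bar Y+\operatorname{Var}(Y)/\bar Y}{\pi-1}.\tag{14}
$$

*Proof of Theorem 1.* By the above, the essential supremum $M$ of all bids is finite. Independence gives $\operatorname{Var}(Y_i)\le M\bar Y_i$. So (14) yields $M\le(\mathbb ES+M)/(\pi-1)$, which is the claim. ∎

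We prove Theorem 2 in a more general form, which Appendix D needs. Let $t:[0,1]\to[0,1]$ be continuous. A *$t$-equilibrium* is a normalized profile in which each user $i$ best responds to a modified belief: it faces $Y_i$ with probability $t(Q)$, and the constant $\bar Y_i$ otherwise. We call $q=t(Q)Q$ the *perceived dispersion*. If $t(Q)=1$, the profile is an equilibrium.

**Lemma 3.** *For every network, every $\beta>0$ and every continuous $t$, a $t$-equilibrium exists.*

*Proof.* Following [15], represent a strategy as a joint law of the type and a bid in $[0,1]$, with the prescribed type marginal. These laws form a convex, weakly compact set. For a profile $\nu$, set the price to $m(\nu)+2$. Since $\beta>0$, the perceived payoff is jointly continuous in the type, the bid and $\nu$. So is the regret relative to the best bid in $[0,1]$.

Map $\nu$ to the set of profiles in which each user's expected value of $\min\{1,\text{regret against }\nu\}$ is zero. This set is convex, and it is nonempty by measurable selection. The map has a closed graph because the integrand is bounded and jointly continuous. By the Kakutani–Fan–Glicksberg theorem [16], a closed-graph map with nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point.

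At a fixed point, the threshold in (14) for the perceived law is at most $(m+1)/(\pi-1)=1$. The bids are therefore optimal over all of $[0,\infty)$. ∎

Theorem 2 is the case $t\equiv1$.

## Appendix B: Proof of Theorem 3

Let $B$ be a sum of independent $[0,1]$-valued variables with mean $y$. Since $z^b\le1-b(1-z)$ for $z,b\in[0,1]$,
$$
\mathbb E\frac1{1+B}=\int_0^1\mathbb E z^B\,dz\le\int_0^1e^{-y(1-z)}dz=\frac{1-e^{-y}}y\le\min\Big\{\frac2{y+2},\frac1y\Big\}.
$$
Consequently,
$$
(1+y)\,\mathbb E\frac1{1+B}-1\le\frac{1-(1+y)e^{-y}}y\le\min\Big\{0.3,\frac1y\Big\}.
$$
Here the middle expression has maximum $0.2984\ldots$, attained at the positive root of $e^y=1+y+y^2$.

Let $n=\sum_i\mathbb Eb_i$, so that $\pi=n+3$. The rivals of any user have mean total bid at least $n-1$. The right side of (11) is therefore at most
$$
\begin{cases}
(n+3)\big(0.3+\frac2{n+2}\big),&0\le n\le2,\\[2pt]
(n+3)\big(0.3+\frac1n\big),&2\le n\le5,\\[2pt]
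(n+3)\big(\frac1{n-1}+\frac1n\big),&n\ge5 .
\end{cases}
$$
The first two expressions are convex, with endpoint values $3.9,\ 4$ and $4,\ 4$. The third decreases from $3.6$. ∎

## Appendix C: Payoffs at a Large Price

Fix a normalized profile and a user whose belief has perceived dispersion $q$. In this appendix, $Z$, $T_x$, $X$ and $U$ refer to that belief. All $O(\cdot)$ and $o(\cdot)$ terms are for $m\to\infty$, uniformly in everything else.

We have $m-1\le\bar Y\le m$, and the bids are independent and lie in $[0,1]$. The fourth-moment formula and the Chernoff bound give

$$
\operatorname{Var}Z=\frac qm+O(m^{-2}),\qquad \mathbb E(Z-1)^4=O(m^{-2}),\qquad \Pr(Z<\tfrac12)\le e^{-(m-1)/8}.\tag{15}
$$

Call a nominal share $x$, or its bid, *regular* if $x+\beta\ge m^{-10}$. Let $x$ be regular and $y\in[x/2,1]$. Then $T_y\ge\max\{y,\beta/m\}\ge m^{-12}$. So the event $T_y<\frac12$ contributes $O(m^{-2})$ to the expectation of any fixed power of $1/T_y$. With $\xi=T_y-1$ we have $1/T_y=1-\xi+\xi^2-\xi^3/T_y$, and hence

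$$
\mathbb E[1/T_y]=1+(1-y)^2\,\frac qm+O(m^{-3/2}).\tag{16}
$$

**Lemma 4.** *Let $b>0$ be a regular bid with nominal share $x\le2/m$, and let $m$ be large.*

*(a) If $v(x)\ge0$, then*
$$U(b)\ge u(x)+\frac qmH(x)-(\pi+q)x-O(m^{-3/2})\big(w(x)+mx\big).$$

*(b) If $b$ is a best response, then $v(x)>0$, both $w(x)$ and $b$ equal $(1+o(1))mx$, and*

$$
\mathbb E\,u(X)=u(x)+\frac qmH(x)+o(x),\qquad \pi\,\mathbb EX=(\pi+q)x+o(x).\tag{17}
$$

Best responses have $b\le1$ by (14), so they always satisfy $x\le1/m$.

*Proof.* Write $T=T_x$ and $w=w(x)$. Taylor's theorem, Lemma 1, (15) and (16) give

$$
\mathbb E\,v(X)=v(x)+\frac qmH(x)+O(m^{-3/2})\,w,\qquad \pi\,\mathbb EX=(\pi+q)x+O(m^{-1/2})\,x .\tag{18}
$$

Since $u\ge v$, this proves (a).

For (b) we must control the kink of $u$. We first show that the event $A=\{v(X)>0\}$ is likely. By (16), there is $\lambda=\pi(1+O(1/m))$ such that every nominal share $y\ge x/2$ has expected cost at most $\lambda y$. As in Lemma 2,
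$$U(b)\ge\Psi:=\max\Big\{0,\max_{x/2\le y\le1}\big(u(y)-\lambda y\big)\Big\}.$$
Because $u$ is nondecreasing, we have pointwise
$$u(X)\le\Psi+\lambda X\mathbf 1_A+\lambda x\mathbf 1_{\{T>2\}}.$$
Taking expectations and comparing with $U(b)\ge\Psi$,
$$\mathbb E[X\mathbf 1_{A^c}]\le(1-\pi/\lambda)\,\mathbb EX+x\Pr(T>2)=O(x/m).$$
Since $X\ge x/2$ unless $T>2$, it follows that $\Pr(A^c)=O(1/m)$.

The kink of $u$ is convex, so the left derivative of $U$ is at most its right derivative. At a maximizer both vanish, which gives
$$\mathbb E\big[w(X)\mathbf 1_A(1-X)\big]=\pi\,\mathbb E\big[X(1-X)\big].$$
By part 3 of Lemma 1 and the estimates above, the left side is $(1+o(1))w$. The right side is $(1+o(1))mx$. Also $b=(b+\bar Y)x=(1+o(1))mx$.

Next, $U(b)\ge0$ gives $\mathbb E\,u(X)\ge\pi x$, while Lemma 1 gives $\mathbb E|v(X)-v(x)|=o(w)$. Hence $v(x)\ge w/2>0$ for large $m$. By convexity, $v(X)\ge v(x)-w(T-1)\ge w(\frac32-T)$. Thus
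$$0\le u(X)-v(X)\le8w(T-1)^4 .$$
The right side has expectation $O(wm^{-2})$, so (17) follows from (18). ∎

## Appendix D: Upper Bound in Theorem 4

Fix an integer $N\ge1$ and set $\beta=1/N$. Consider any sequence of networks with $\lambda^*\to\infty$. We show that $\mathcal L\le\frac34+\frac3N+o(1)$. Constants may depend on $N$. Since $\beta$ is fixed, all nominal shares, including zero, are regular for large $m$.

**Step 1: Locating the price.** For $\lambda\ge1$, a positive demand $\delta$ satisfies $v'(\delta)=\lambda$, because $v'(1)<1$. The function $x^2v'(x)$ is nondecreasing, and demand is nonincreasing in $\lambda$. So $\sqrt\lambda\,\delta(\lambda)$ is nonincreasing on $[1,\infty)$. Expected total demand is therefore at least $\sqrt{\lambda^*/\lambda}$ on $[1,\lambda^*)$, and at most $\sqrt{\lambda^*/\lambda}$ on $(\lambda^*,\infty)$. It equals $1-D'(\lambda)$ almost everywhere, so integration gives

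$$
D(\lambda)-D(\lambda^*)\ge\big(\sqrt\lambda-\sqrt{\lambda^*}\big)^2\qquad(\lambda\ge1).\tag{19}
$$

Consider any $t$-equilibrium, with nominal shares $x_i$. We have $x_i\ge b_i/(m+1)$, and concavity gives $\mathbb Ex_i\le\mathbb Eb_i/m$. Hence

$$
1-\frac2{m+1}\le\sum_i\mathbb Ex_i\le1 .\tag{20}
$$

The true expected shares sum to at most one, and each is at least $\mathbb Ex_i$ by Jensen's inequality. So the total *perceived* expected share $\rho$ also obeys the bounds in (20).

Let $K=\max_i\mathbb E[1/Z_i]$ under the perceived laws. By Lemma 2 and the definition of $\psi_i$,
$$\sum_i\mathbb E\,\psi_i(\pi K)\le\sum_i\mathbb E\,U_i(b_i)\le\sum_i\mathbb E\,\psi_i(\lambda^*)+(\lambda^*-\pi)\rho .$$
Therefore $D(\pi K)-D(\lambda^*)\le\pi(K-1)+\pi(1-\rho)$. The last term is at most $4$. The term $\pi(K-1)$ is bounded as well: use $K\le m/\beta$ for bounded $m$, and (16) with $y=0$ for large $m$. Now (19) gives

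$$
m=\lambda^*+O\big(\sqrt{\lambda^*}\big)\tag{21}
$$

for every $t$-equilibrium.

**Step 2: Choosing the equilibrium.** For $j=1,\dots,N$, use Lemma 3 to choose a $t$-equilibrium for
$$t(Q)=\frac{j/N}{\max\{Q,\ j/N\}} .$$
Denote its parameters by $m_j,\pi_j,Q_j,q_j$. Let $J$ be the first index with $Q_J\le J/N$, which exists because $Q_N\le1$. Profile $J$ is a true equilibrium, with $q_J=Q_J$. For $j<J$ we have $q_j=j/N<Q_j$.

Let $F_j$ be $\pi_j+q_j$ plus the total expected perceived payoff in profile $j$. By (16), $\pi_jK=\pi_j+q_j+o(1)$ in that profile. So (6) and Lemma 2 give

$$
F_j\ge R^{\rm eff}-o(1).\tag{22}
$$

**Step 3: Comparing two profiles.** Let $j<J$ and $j'\le J$, with $q_{j'}\ge q_j$. In profile $j'$, each type can use the nominal share $x_i$ that it uses in profile $j$. By (21), $m_{j'}/m_j\to1$, so $x_i\le2/m_{j'}$. Apply Lemma 4(a) in profile $j'$ and Lemma 4(b) in profile $j$. Users with $x_i=0$ earn zero in profile $j$ and at least zero in profile $j'$. Summing, and using $H\le w=O(m_jx_i)$, we get
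$$
F_{j'}-F_j\ge\frac{q_{j'}-q_j}{m_j}\sum_i\mathbb EH_i(x_i)+(\pi_{j'}+q_{j'}-\pi_j-q_j)\Big(1-\sum_i\mathbb Ex_i\Big)-o(1).
$$
The second term is $o(1)$ by (20) and (21). For the first term, Lemma 4(b) and independence give
$$
\sum_i\mathbb EH_i(x_i)\ge\frac12\sum_i\mathbb E\,w_i(x_i)^2=\frac{1+o(1)}2\sum_i\mathbb E\,b_i^2\ge\frac{1+o(1)}2\,m_jQ_j .
$$
Since $Q_j>q_j$,

$$
F_{j'}\ge F_j+\tfrac12\,q_j\,(q_{j'}-q_j)-o(1).\tag{23}
$$

**Step 4: Summing.** Let $n$ be the largest integer with $0\le n<J$ and $n/N\le Q_J$, and put $z=n/N$. Then $Q_J\le z+1/N$. If $n\ge1$, start from (22) at $j=1$ and apply (23) along $1,2,\dots,n,J$. This gives
$$F_J\ge R^{\rm eff}+\frac{n(n-1)}{4N^2}-o(1),$$
which also holds for $n=0$ by (22).

In profile $J$, $\mathbb E[1/S]\le K/(m_J-1)$, so $\pi_J\,\mathbb E[\beta/S]\le\beta+o(1)$. By (8), $R\ge F_J-Q_J-\beta-o(1)$. Hence
$$R^{\rm eff}-R\le z-\frac{z^2}4+\frac3N+o(1)\le\frac34+\frac3N+o(1).$$
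Since $N$ is arbitrary, the limit in Theorem 4 is at most $3/4$. ∎

## Appendix E: Lower Bound in Theorem 4

Take the fading network of Section IV, with $\varepsilon$ fixed and $k\to\infty$. Since $R^{\rm eff}\ge k+\frac14-\varepsilon$, it suffices to prove that $R\le k-\frac12+o(1)$ along any sequence of prices and equilibria with $R\ge k-1$.

**Step 1: The types.** For steady users and active bursty users, $a(x)=1-o(1)$ uniformly for $x\ge\tau/3$. Since $w=(1-\gamma/\alpha)\,a\,(1-g)$, we have $w(x)\ge(1-o(1))w(\tau)$ on $[\tau/3,\tau]$. Thus
$$v(\tau/3)\le w(\tau)\big(1-(1-o(1))\ln3\big)<0,$$
so $v(x)>0$ forces $x>\tau/3$.

For steady users, $\kappa=1-o(1)$ on $x\ge\tau/3$, and so $H=o(w)$ there. For active bursty users, $w=1-o(1)$ and $H=\frac12+o(1)$ on $[\tau/3,k^{-1/2}]$. In particular, their $u(1)$ tends to infinity.

**Step 2: The price.** All types have $u(x)\le(k+1)x$. So $R\le k+1$, and $\pi\le k+1$, since otherwise nobody bids. Payoffs are nonnegative and their expectations sum to at most $R$. Hence some bursty user earns at most $(k+1)/k^3$ when active. We consider deviations by this user.

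A very large bid earns nearly $u(1)-\pi$, so $\pi\to\infty$. By Theorem 1 we may assume that the equilibrium is normalized.

The nominal share $\tau$ gives $\mathbb E\,u(X)\ge u(\tau)=1-2/k$. By (15), it costs at most $\pi\big(2/k+e^{-(m-1)/8}\big)$. Hence $k/3\le m\le k$ for large $k$.

Lemma 4(a) now applies to $x=\tau$, with $q=Q$. Dividing by $\tau$ gives
$$\pi\ge k-Q+\frac{QH(\tau)}{m\tau}-o(1).$$
This implies first that $m/k\to1$, and then that

$$
\pi\ge k-Q/2-o(1).\tag{24}
$$

Moreover, $k-1\le R\le(k+1)(1-\mathbb E[\beta/S])\le(k+1)(1-\beta/m)$, so $\beta\le2$.

A bid that is not regular has $b\le2m^{-9}$ and $\mathbb EX\le2m^{-10}+e^{-(m-1)/8}$. There are $O(k^4)$ users, so such bids contribute $o(1)$ to both $m$ and $R$.

**Step 3: The steady users are displaced.** Suppose that steady user $j$ has a positive regular best response. By (17) and Step 1,
$$0\le U\le\big(\ell_j-\pi-Q+o(1)\big)x .$$
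With (24), this gives $j/k^2\ge Q+2\varepsilon-o(1)$. So, for large $k$,

$$
j/k^2\ge Q+\varepsilon .\tag{25}
$$

Lemma 4(b) also gives $v'(x)=(1+o(1))m=(1+o(1))v'(\tau)$. On $x\ge\tau/3$ we have $d\ln v'/d\ln x=-2\kappa=-2+o(1)$. Hence $x=(1+o(1))\tau$, and the bid is $(1+o(1))/k$.

By (25), the steady users' mean total bid is at most $k\big(\max\{0,1-Q-\varepsilon\}+o(1)\big)$. The regular bids of the bursty users therefore have mean total at least $k\big(\min\{1,Q+\varepsilon\}-o(1)\big)$.

Each positive regular bid of a bursty user is $1-o(1)$, by Lemma 4(b) and Step 1. An inactive user bids zero, so the Cauchy–Schwarz inequality gives $\operatorname{Var}b_i\ge(1-1/k)\,\mathbb E\,b_i^2$ for bursty users. Summing their variances and dividing by $m$,
$$Q\ge\min\{1,Q+\varepsilon\}-o(1).$$
This forces $Q\to1$. By (25), for large $k$ no steady user makes a positive regular bid.

**Step 4: The rate.** For a positive regular bid of a bursty user, $H(x)/m=(\frac12+o(1))x$. By (17),
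$$
\mathbb E\,u(X)\le\big(k+\tfrac Q2+o(1)\big)x,\qquad \mathbb EX=\Big(1+\frac{Q+o(1)}k\Big)x .
$$
Hence $\mathbb E\,u(X)\le\big(k-\frac Q2+o(1)\big)\mathbb EX$. The shares sum to at most one and $Q\to1$, so $R\le k-\frac12+o(1)$. Therefore $\mathcal L\ge\frac34-\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. ∎

## Appendix F: Proof of Theorem 5

Against pure bids, a user can obtain any share in $[0,1)$. So the pure equilibrium allocations at price $\pi$ are exactly the choices of demands $x_i$ with $\sum_ix_i<1$. They are realized by the bids $b_i=\beta x_i/(1-\sum_jx_j)$. By (6), each loses at most $\pi(1-\sum_ix_i)$.

Let $\lambda^*>1$. At price $\lambda^*$, each user has at most one positive demand $\delta$, and $\lambda^*\delta=w(\delta)<1$. The smallest demands sum to at most one, and the largest sum to at least one. If the smallest sum to exactly one, then the loss tends to zero as $\pi\downarrow\lambda^*$. Otherwise, start from the smallest demands and admit indifferent users one at a time, stopping just before the total would reach one. The unsold share is then below $1/\lambda^*$. In both cases $\mathcal L_{\rm pure}\le1$.

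The fixed network of Section IV has $\lambda^*=\ell=k-2$. At a lower price, every demand is at least $1/k$, so there is no pure equilibrium. At any other price, each user takes $0$ or $1/k$, and at most $k-1$ users are served. Hence $\mathcal L_{\rm pure}\ge u(1/k)=1-2/k$. ∎
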